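# The Optimal Sim-to-real Gap for Nonlinear Systems with Partial Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In sim-to-real transfer, a policy is trained on a family of simulators and then run once on a real system with unknown physical parameters. Hu, Zhong, Jin and Wang proved that robust adversarial training loses $\tilde O(\sqrt H)$ over $H$ steps for linear quadratic Gaussian (LQG) simulators, and asked about nonlinear systems. We determine the optimal rate for general partially observed systems with bounded costs. If the simulators depend smoothly on $k$ parameters and have bias span at most $D$, the worst-case gap is $(DH)^{(k+2)/(k+4)}$, up to a factor $H^{o(1)}$. No mixing, observability or identifiability is assumed, and the dimensions of states, actions and observations do not appear. The lower bound already holds for linear dynamics with an unknown input offset and a known nonlinear sensor. The upper bound comes from a structure theorem: every such family can be controlled to accuracy $\varepsilon$ by $\varepsilon^{-k/2-o(1)}$ policies.

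## 1 Introduction

Controllers for robots are often trained in simulation, where data is cheap and failures are harmless. A simulator has parameters, such as masses, friction coefficients and actuator offsets, whose real values are unknown. Domain randomization (Tobin et al., 2017) and robust adversarial training (Pinto et al., 2017) therefore train one policy against many parameter values. Its excess cost on the real system is the *sim-to-real gap*.

Chen et al. (2021) bounded this gap for fully observed MDPs. Hu et al. (2022) treated continuous states with partial observations and obtained a gap of $\tilde O(\sqrt H)$ for stable LQG systems. Their proof uses the linear structure in two ways. The Kalman filter forgets its past exponentially fast, so the history can be clipped. The bias function is quadratic, so the Bellman backups have small eluder dimension.

Neither property need hold for a nonlinear system. The hidden state may remember the distant past, the filter may be unstable, and the optimal policy may jump as the parameters move. Hu et al. leave this case open. The question is:

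> *How large is the sim-to-real gap when the simulators are nonlinear and partially observed?*

We answer it under two assumptions. Each simulator has bounded bias span, and the one-step transition law is smooth in the $k$ parameters. There are three results.

- **An upper bound.** Robust adversarial training has gap at most $(DH)^{(k+2)/(k+4)}H^{o(1)}$ (Theorem 1). The state, action and observation spaces are arbitrary, and the dynamics need not be continuous in the state. The real system is never reset.

- **A small policy cover.** There are $(D/\varepsilon)^{k/2+o(1)}$ policies such that, in every simulator, one of them is $\varepsilon$-optimal per step from every hidden state (Theorem 2). A simple adversarial loop finds them by planning in one simulator at a time.

- **A matching lower bound.** No policy improves the rate in $H$, in $D$, or in the smoothness scale (Theorem 3). The hard class has linear dynamics, and only its sensor is nonlinear. A variant is hard for all horizons at once. Thus the $\sqrt H$ bound for LQG does not extend to nonlinear systems, even with constants that depend on the class.

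The main tool is a *Harnack inequality for regret* (Theorem 5). It splits the parameter set into $L^{k/2+o(1)}$ cells. Within a cell, the $L$-step regret of every policy from every hidden state changes by at most a constant factor, up to an additive $O(D)$.

The bounds are worst-case over simulator classes, so particular classes can be easier. Costs must be bounded and observed, so the LQG theorem is not a special case. We bound the number of planning problems solved in training, but not the time needed to solve one.

### 1.1 Related Work

**Sim-to-real transfer and LQG.** We use the formulation of Chen et al. (2021) and the training oracle of Hu et al. (2022). Like them, we analyze the oracle by exhibiting one good history-dependent policy. Regret in partially observed linear systems is studied by Simchowitz et al. (2020), Ziemann and Sandberg (2022) and Z. Liu (2026). The last of these classifies the minimax rates of affine LQG families. With positive definite output and input costs, they are at most $\sqrt H$. Kakade et al. (2020) obtain square-root regret for nonlinear systems with observed states and resets.

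**Learning in POMDPs.** Episodic guarantees use conditions under which observations reveal the state (Q. Liu et al., 2022). For finite POMDPs without resets, Jafarnia-Jahromi et al. (2021) prove $\tilde O(H^{2/3})$ Bayesian regret. They assume bounded span, a known sensor, and concentration of the belief and model estimates. Xiong et al. (2022) and Russo et al. (2025) use positivity and rank conditions. We know of no earlier minimax rate for continuous nonlinear systems under only bounded span and smoothness.

**Policy covers.** Covering a family of plants by finitely many controllers is the basis of multiple-model adaptive control (Anderson et al., 2000). Preiss and Sukhatme (2021) define suboptimal covering numbers and determine them for scalar LQR. For LQG, the loss from using a nearby model is quadratic in the error (Mania et al., 2019), which suggests the count $\varepsilon^{-k/2}$. We obtain that count although the quadratic bound is false in general. Testing candidate policies along one trajectory is an older idea (Ryabko and Hutter, 2008; Azar et al., 2013).

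**Smooth bandits and convex approximation.** The exponent $(k+2)/(k+4)$ is that of bandits with a twice differentiable reward on a $k$-dimensional set (Y. Liu et al., 2021). Our Lemma 8 is a version for convex functions of known covering bounds for convex bodies (Dudley, 1974; Arya et al., 2016; Vernicos and Walsh, 2018). Its proof uses a volume-product argument, as in Arya et al. (2023). The new step is an induction on time scales that makes this convex geometry apply to partially observed dynamics.

## 2 Preliminaries

### 2.1 Partially Observed Systems

Hidden states, actions and observations lie in standard Borel spaces. The system with parameter $\theta$ has an initial law $\nu_\theta$ and a transition kernel $P_\theta$. At step $t=1,\dots,H$, a policy chooses $u_t$ as a measurable function of a private random seed and of $y_1,\dots,y_{t-1}$. Then
$$(x_t,y_t)\sim P_\theta(\cdot\mid x_{t-1},u_t),$$
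and the policy pays $c_t=c(y_t,u_t)\in[0,1]$, where $c$ is known. The main example is
$$x_t=f_\theta(x_{t-1},u_t)+w_t,\qquad y_t=g_\theta(x_t)+z_t,\tag{1}$$
with independent standard Gaussian noises of any dimension.

Let $V^\pi(\theta)$ be the expected total cost of $\pi$ when $x_0\sim\nu_\theta$, and let $V^\star(\theta)=\inf_\pi V^\pi(\theta)$.

An *experiment* of length $\ell$ is a pair $e=(\pi,x)$ of an $\ell$-step policy and an initial hidden state. Its expected total cost in system $\theta$ is $F_e(\theta)$.

**Notation.** The letters $C,C_0,c$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\operatorname{osc}_S f=\sup_Sf-\inf_Sf$.

### 2.2 Sim-to-real Transfer

The simulator class is indexed by an arbitrary nonempty subset $\Theta$ of the unit ball of $\mathbb R^k$. The learner knows the class but not the real parameter $\theta^\star\in\Theta$. The gap of a policy is
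$$\mathrm{Gap}(\pi)=V^\pi(\theta^\star)-V^\star(\theta^\star).$$

### 2.3 Robust Adversarial Training Algorithm

**Definition 1** (Hu et al., 2022). The robust adversarial training oracle returns a policy $\pi_{\mathrm{RT}}$ minimizing $\sup_{\theta\in\Theta}[V^\pi(\theta)-V^\star(\theta)]$.

We allow an additive error of $1$, since the infimum need not be attained.

## 3 Main Results

The first assumption says that the initial hidden state has a bounded effect on the optimal total cost.

**Assumption 1 (Bounded span).** There are $D\ge1$ and $J:\Theta\to[0,1]$ such that, for all $\theta\in\Theta$ and $\ell\le H$:

1. every experiment of length $\ell$ has $F_e(\theta)\ge \ell J(\theta)-D$;
2. some policy $\pi_{\theta,\ell}$ has $F_{(\pi_{\theta,\ell},x)}(\theta)\le \ell J(\theta)+D$ for every $x$.

Some condition of this kind is needed, because one irreversible mistake can cost order $H$. The assumption concerns each simulator separately. It does not imply mixing: it holds, for example, in every finite communicating MDP.

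**Assumption 2 (Smoothness).** There is $\rho\ge1$ with the following property. For each $\theta_0\in\Theta$ there is a measurable score $s(x,u,x',y')\in\mathbb R^k$ whose mean under $P_{\theta_0}(\cdot\mid x,u)$ is zero and whose first moment is bounded uniformly in $(x,u)$. Whenever $\theta\in\Theta$, $q\ge2$ and $\alpha:=q\rho|\theta-\theta_0|\le1$, the likelihood ratio $\Lambda=dP_\theta(\cdot\mid x,u)/dP_{\theta_0}(\cdot\mid x,u)$ exists and satisfies
$$\|\Lambda-1\|_q\le\alpha,\qquad \|\Lambda-1-\langle s,\theta-\theta_0\rangle\|_q\le\alpha^2$$
under $P_{\theta_0}(\cdot\mid x,u)$, for all $(x,u)$.

The number $\rho$ measures the parameter uncertainty relative to the noise. Both assumptions follow from familiar conditions, as proved in Appendix A.2.

**Proposition 1.**

(a) In (1), suppose that $f_\theta$ and $g_\theta$ are differentiable in $\theta$ on the unit ball. Suppose their Jacobians in $\theta$ have operator norm at most $\rho/6$ and are $(\rho/3)^2$-Lipschitz in $\theta$. Then Assumption 2 holds. One may add further state or observation coordinates, noisy or not, whose conditional laws do not involve $\theta$.

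(b) Suppose that, from every initial law, the optimal $\ell$-step cost is within $D_0$ of $\ell J(\theta)$. This holds if the average-cost Bellman equation on beliefs has a solution of span $D_0$. Suppose also that, for each $\theta$ and some action $u_0$, the laws of the next state under $P_\theta(\cdot\mid x,u_0)$ form a totally bounded set in total variation. This holds in (1) if $f_\theta$ is bounded. Then Assumption 1 holds with $D=D_0+3$.

The rate in our theorems is
$$\Gamma=\rho^{\frac{2k}{k+4}}\,(DH)^{\frac{k+2}{k+4}}.$$

**Theorem 1.** Under Assumptions 1 and 2, for $H\ge2$ and every $\theta^\star\in\Theta$,
$$\mathrm{Gap}(\pi_{\mathrm{RT}})\le (Ck)^{4\sqrt{\log_2H}}\;\Gamma .$$

For fixed $k$, the factor in front of $\Gamma$ is $H^{o(1)}$.

Say that a set $\Pi$ of $L$-step policies *serves* $\theta$ if some $\pi\in\Pi$ satisfies
$$F_{(\pi,x)}(\theta)\le LJ(\theta)+250D\quad\text{for every }x.$$
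Repeating that policy loses at most $\varepsilon=250D/L$ per step. We call $\Pi$ a *cover* if it serves every $\theta\in\Theta$.

**Theorem 2 (Policy Cover).** Under Assumptions 1 and 2, let $n\ge1$ be an integer with $L=2^{n^2}\le H$. There is a cover consisting of at most
$$(C_0k)^{2kn}\,\rho^kL^{k/2}\tag{2}$$
policies of the form $\pi_{\theta,L}$.

The next result shows that Theorem 1 is sharp. By Lemma 4 below, the exponent $k/2$ in (2) is then sharp too.

**Theorem 3 (Lower Bound).** Let $k\ge1$, $\rho\ge1$ and $D\ge2$.

(a) For each $H\ge Ck^3D$ there is a class satisfying Assumptions 1 and 2 in which every policy $\pi$ has, for some $\theta^\star$,
$$\mathrm{Gap}(\pi)\ge \frac ck\min\{H,\Gamma\}.$$
In this class the state evolves linearly with Gaussian noise, $\theta$ is an additive input offset, and the sensor is known.

(b) There is a single class, depending only on $(k,\rho,D)$, that satisfies both assumptions for all $H$. For every $H\ge Ck^3D$, it obeys the bound in (a) divided by $\log_2^2H$.

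Together, the theorems say that hidden states cost no more than a smooth $k$-dimensional bandit does. They can also make a linear parametrization just that hard.

## 4 Analysis

We reduce the gap to the size of a cover, and then bound that size. Throughout, the *padded regret* of an experiment of length $\ell\le H$ is
$$R_e(\theta)=F_e(\theta)-\ell J(\theta)+2D .$$
By Assumption 1,
$$D\le R_e(\theta)\le \ell+2D,\qquad R_{(\pi_{\theta,\ell},x)}(\theta)\le3D.\tag{3}$$

### 4.1 The Reduction

**Lemma 4 (Reduction).** Let Assumption 1 hold, let $L\le H$, and let $\Pi$ be a cover of size $N$. For every $\theta^\star\in\Theta$, the deployment phase of Algorithm 1 has gap at most
$$2016\,\frac{DH}{L}+NL(2+\log H).$$

The proof, in Appendix B, shows that the cost of a block has variance at most $5L$ times its padded regret. This replaces the usual mixing argument.

### 4.2 The Training Algorithm

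**Algorithm 1** (input: block length $L$)

*Simulation phase.*

1. Set $\Pi=\emptyset$.
2. While some $\theta\in\Theta$ is not served by $\Pi$, choose one and add $\pi_{\theta,L}$ to $\Pi$.

*Deployment phase.*

3. For each of the $\lfloor H/L\rfloor$ blocks, choose $\pi\in\Pi$ minimizing the index $(T_\pi-L\log H)/N_\pi$. Here $N_\pi$ counts the earlier blocks that used $\pi$, and $T_\pi$ is their total cost. The index is $-\infty$ if $N_\pi=0$.
4. Run $\pi$ for that block, with a fresh seed and an empty history.
5. Act arbitrarily in any leftover steps.

### 4.3 Gap Bound of Algorithm 1

The length of the simulation phase is controlled by the following theorem, proved in Appendix C.

**Theorem 5 (Harnack Partition).** Under the hypotheses of Theorem 2, $\Theta$ has a partition into at most (2) cells with the following property. For every experiment $e$ of length $L$ and all $\theta,\theta_0$ in the same cell,
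$$R_e(\theta)\le84\,R_e(\theta_0).$$

**Proof of Theorem 2.** By (3) and Theorem 5, the policy $\pi_{\theta_0,L}$ has padded regret at most $252D$ on the whole cell of $\theta_0$, from every state. It therefore serves that cell. Step 2 of Algorithm 1 thus chooses at most one point from each cell. ∎

**Proof of Theorem 1.** We may take $C_0\ge1$. Put
$$\kappa=(C_0k)^{2\sqrt{\log_2H}},\qquad L_0=\big(DH/(\kappa\rho)^k\big)^{2/(k+4)}.$$
Then $DH/L_0\le\kappa^2\Gamma$. If $L_0\le2D$, every policy has gap at most $H\le2DH/L_0$, and we are done.

Otherwise $L_0>2D$ and $L_0^2\le DH$, so $2<L_0\le H$. Let $n$ be the largest integer with $L=2^{n^2}\le L_0$. Then $1\le n\le\sqrt{\log_2H}$ and $L\ge2^{-2n-1}L_0$. Theorem 2 gives
$$N\le(\kappa\rho)^kL_0^{k/2}=DH/L_0^2 .$$
By Lemma 4, Algorithm 1 has worst-case gap at most
$$\big(2016\cdot2^{2n+1}+2+\log H\big)\,DH/L_0 .$$
The worst-case gap of $\pi_{\mathrm{RT}}$ exceeds this by at most $1$. ∎

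In particular, training solves fewer than $H$ single-simulator planning problems.

### 4.4 Construction of the Partition

A uniform grid does not give Theorem 5. Comparing trajectory laws bounds the change in $F_e$ by about $\rho L^{3/2}|\theta-\theta_0|$, which leads to $L^{3k/2}$ cells. A grid of mesh $L^{-1/2}$ has the right size but fails even for two-armed bandits. Near a parameter where the best arm switches, the loss is linear in the distance. The cells must be thin across such switches.

Suppose for a moment that every $F_e$ were affine in $\theta$. By (3), these functions lie above $LJ-2D$ and come within $O(D)$ of it at each point. Their lower envelope is concave, and convex geometry supplies a partition into order $L^{k/2}$ cells.

The functions $F_e$ are not affine. Their main nonlinear term is a product of two effects. A change in $\theta$ alters the law of the early steps, and it also alters the *differences* between the values of the possible continuations. These continuations are shorter experiments, so the second effect is controlled by the partition at a shorter time scale.

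We therefore pass through the lengths $1,A,A^2,\dots,A^n=L$, with $A=2^n$. On a cell built for length $A^j$, all experiments of length $A^{j+1}$ are nearly affine. The convex argument then splits that cell into $O_k(A^{k/2})$ children. To keep the errors small, we shrink the initial cells by a power of $A$. This factor is paid only once, so the total overhead is $e^{O_k(n)}=L^{o(1)}$.

## 5 Conclusion

For smooth $k$-parameter families of partially observed systems with bounded span, the optimal sim-to-real gap has exponent $(k+2)/(k+4)$. Transfer is always possible in this setting, and the exponent depends only on the number of unknown parameters. The square-root rate of LQG can fail as soon as the sensor is nonlinear. It remains open whether the factor $H^{o(1)}$ can be made polylogarithmic, and what the rate is when costs and bias functions are unbounded.

## Appendix A. Missing Parts

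### A.1 Cited Results

Besides Ville's inequality, Pinsker's inequality and the finite-dimensional minimax theorem, we use five known facts.

- **(F1)** (Rio, 2009.) For $q\ge2$, martingale differences in $L^q$ satisfy $\|\sum_td_t\|_q^2\le(q-1)\sum_t\|d_t\|_q^2$.
- **(F2)** (John, 1948.) A compact convex set $G\subset\mathbb R^d$ with nonempty interior satisfies $b+E\subset G\subset b+dE$ for some point $b$ and centered ellipsoid $E$.
- **(F3)** (Rockafellar, 1970, §23.) Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, with conjugate $\Psi^*$, and let $\delta>0$. The set $\{p:\Psi(a)+\Psi^*(p)-\langle p,a\rangle\le\delta\}$ is compact and convex. Its support function at $v$ is $\inf_{t>0}[\Psi(a+tv)-\Psi(a)+\delta]/t$.
- **(F4)** (Hypercontractivity; Janson, 1997, Ch. 5.) For standard normal $W$ and $q\ge2$, the Hermite polynomials satisfy $\|\mathrm{He}_j(W)\|_q\le(q-1)^{j/2}\sqrt{j!}$.
- **(F5)** (T. W. Anderson, 1955.) Among balls of a given radius, the centered one has the largest standard Gaussian measure.

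### A.2 Proof of Proposition 1

(a) Put $v=\theta-\theta_0$ and $\beta=\alpha/3$. Consider the draw of the new state, and let $\Delta=f_\theta-f_{\theta_0}$. Its likelihood ratio is
$$\Lambda_1=e^{\langle\Delta,w\rangle-|\Delta|^2/2}=\sum_{j\ge0}\frac{|\Delta|^j}{j!}\mathrm{He}_j(W),$$
where $\langle\Delta,w\rangle=|\Delta|W$. Put $\tau=\sqrt q\,|\Delta|$, so that $\tau\le\beta/2\le1/2$. By (F4), the $j$-th term has $L^q$ norm at most $\tau^j$. Hence
$$\|\Lambda_1-1\|_q\le\beta,\qquad\|\Lambda_1-1-\langle\Delta,w\rangle\|_q\le\beta^2/2.$$
Take $s_1=(\partial_\theta f_{\theta_0})^\top w$. The Lipschitz bound on the Jacobian gives
$$\|\langle\Delta,w\rangle-\langle s_1,v\rangle\|_q\le\tfrac12\sqrt q\,(\rho/3)^2|v|^2\le\beta^2/2.$$
The same bounds hold for the ratio $\Lambda_2$ and score $s_2$ of the observation, conditionally on the new state. Now
$$\Lambda-1=(\Lambda_1-1)+(\Lambda_2-1)+(\Lambda_1-1)(\Lambda_2-1),$$
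and the last term has norm at most $\beta^2$. With $s=s_1+s_2$, the two required norms are at most $3\beta=\alpha$ and $3\beta^2\le\alpha^2$. Coordinates whose conditional laws do not involve $\theta$ leave $\Lambda$ unchanged.

(b) Part 1 of Assumption 1 follows by taking point masses as initial laws. For part 2, take a finite $1/\ell$-net $\mu_1,\dots,\mu_r$ of the next-state laws under $u_0$.

Consider the vectors of costs of $(\ell-1)$-step policies from $\mu_1,\dots,\mu_r$. They form a convex set, because policies can be mixed through the seed. From each mixture of the $\mu_i$, the optimal cost is at most $(\ell-1)J+D_0$. By the minimax theorem, one policy has cost at most $(\ell-1)J+D_0+1$ from every $\mu_i$.

Play $u_0$, discard the first observation, and run this policy. The first step and the net error each add at most $1$. ∎

## Appendix B. Proof of Lemma 4

Let $\mathcal F_t$ be generated by the seed and by all states, actions and observations up to time $t$. Given $\mathcal F_t$, any block of steps starting at time $t+1$ is again an experiment. It consists of the state $x_t$ and the continuation of the policy. This is also used in Appendix C.

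**A second-moment bound.** Write $J=J(\theta^\star)$. Fix an experiment of length $L$ with padded regret $R$, and let $Y=\sum_{t\le L}(c_t-J)$. Then $\mathbb EY=R-2D$. Put
$$W_t=\mathbb E\Big[\sum_{t<r\le L}(c_r-J)\;\Big|\;\mathcal F_t\Big].$$
Assumption 1, applied to the steps after $t$, gives $W_t\ge-D$. Applied to the first $t$ steps, it gives $\mathbb EW_t\le\mathbb EY+D$. So $\mathbb E|W_t|\le\mathbb EY+3D\le2R$. Therefore
$$\mathbb EY^2=\sum_t\mathbb E(c_t-J)^2+2\sum_t\mathbb E[(c_t-J)W_t]\le L+4LR\le5LR.$$
Since $|Y|\le L$ and $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb E\,e^{Y/L}\le e^{6R/L}.\tag{4}$$

**The index rule.** Some $\pi^\circ\in\Pi$ has padded regret at most $\bar R=252D$ in $\theta^\star$ from every state. Let $Y_b$ be the cost of block $b$ minus $LJ$. By (4), the product of $\exp((Y_b-6\bar R)/L)$ over the blocks that have used $\pi^\circ$ is a supermartingale. By Ville's inequality, it stays below $H$ with probability at least $1-1/H$.

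On that event, the index of $\pi^\circ$ never exceeds $LJ+6\bar R$. The same is then true of any policy at the moment it is chosen. Applying this at the last use of $\pi$ gives, at the end,
$$T_\pi\le N_\pi(LJ+6\bar R)+L\log H+L.$$
Sum over $\pi$. Add $L$ for the leftover steps and $1$ for the failure event, and use $V^\star(\theta^\star)\ge HJ-D$. The gap is at most
$$\frac{6\bar RH}{L}+NL(1+\log H)+L+1+D\le\frac{8\bar RH}{L}+NL(2+\log H).\qquad∎$$

## Appendix C. Proof of Theorem 5

Fix
$$A=2^n,\qquad L=A^n,\qquad q=n^2+2,\qquad K=84,\qquad\eta=\frac1{100KA^3}.$$

### C.1 Three Technical Lemmas

These lemmas are proved in Appendix D. Fix an experiment and $\theta,\theta_0\in\Theta$, and put $v=\theta-\theta_0$. Expectations $\mathbb E_0$ and all norms are taken under $\theta_0$. Let $Z_t$ be the product of the first $t$ one-step likelihood ratios, and let $S_t$ be the sum of the first $t$ scores. Then $Z_t$ is the likelihood ratio on $\mathcal F_t$.

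**Lemma 6.** If $2q^{3/2}\rho|v|\sqrt\ell\le\sigma\le1$, then for all $t\le\ell$,
$$\|Z_t-1\|_q\le\sigma,\qquad\|Z_t-1-\langle S_t,v\rangle\|_q\le\sigma^2 .$$

**Lemma 7.** If a random variable $R$ takes values in $[D,L+2D]$, then $\mathbb E[|W|R]\le2\|W\|_q\,\mathbb ER$ for every $W\in L^q$.

**Lemma 8.** Let $\Phi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $0<\delta\le1$. The unit ball has a partition into at most $(63d)^d\delta^{-d/2}$ sets with the following property. For all $a,b$ in one set and every affine $\psi\le\Phi$,
$$(\Phi-\psi)(a)+|a-b|^2\le16\,(\Phi-\psi)(b)+15\delta.\tag{5}$$

### C.2 Cells

For $0\le j\le n$, a nonempty set $\mathcal C\subset\Theta$ is a *level-$j$ cell* if it has three properties.

- **(P1)** $2q^{3/2}\rho\operatorname{diam}(\mathcal C)\le\eta A^{-j/2}$.
- **(P2)** $R_e(\theta)\le KR_e(\theta_0)$ for all experiments $e$ of length $A^j$ and all $\theta,\theta_0\in\mathcal C$.
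- **(P3)** For $0\le i\le j$, all experiments $e,e'$ of length $A^i$, and all $\theta_0\in\mathcal C$,
$$\operatorname{osc}_{\mathcal C}(F_e-F_{e'})\le KA^{(i-j)/2}\big(R_e(\theta_0)+R_{e'}(\theta_0)\big).$$

Since $F_e-F_{e'}=R_e-R_{e'}$ and padded regrets are positive, (P2) implies the case $i=j$ of (P3).

### C.3 Linearization

For an experiment $e$ of length $\ell$ and a base point $\theta_0$, define the affine function
$$\phi_e(\theta)=\mathbb E_0\Big[\big(1+\langle S_\ell,\theta-\theta_0\rangle\big)\sum_{t\le\ell}c_t\Big].$$
It satisfies $\phi_e(\theta_0)=F_e(\theta_0)$.

**Lemma 9.** Let $\mathcal C$ be a level-$j$ cell with $j<n$, and let $\theta,\theta_0\in\mathcal C$. Every experiment $e$ of length $A^i$, with $0\le i\le j+1$, satisfies
$$|F_e(\theta)-\phi_e(\theta)|\le\tfrac14A^{i-j-1}R_e(\theta_0).\tag{6}$$
For $i=j+1$ it also satisfies
$$R_e(\theta)\le8KA\,R_e(\theta_0).\tag{7}$$

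**Proof.** By (P1), Lemma 6 applies at length $A^i$ with $\sigma_i=\eta A^{(i-j)/2}\le1$. We bound the left side of (6) by $\gamma_iR_e(\theta_0)$, by induction on $i$. For $i=0$, the error is at most $\sigma_0^2$ and $R_e\ge1$. So we may take $\gamma_0=\eta A^{1-j}$.

Let $i\ge1$. Split $e$ into $A$ consecutive blocks of length $A^{i-1}$. Let $e_a$ be the random experiment carried out in block $a$. Let $Z_{(a)}$ and $S_{(a)}$ be the likelihood ratio and the score accumulated before that block. The definition of padded regret gives
$$\sum_a\mathbb E_0R_{e_a}(\theta_0)=R_e(\theta_0)+2D(A-1)\le2A\,R_e(\theta_0).\tag{8}$$
By the tower property, and because scores have conditional mean zero,
$$F_e(\theta)=\sum_a\mathbb E_0[Z_{(a)}F_{e_a}(\theta)],\qquad
\phi_e(\theta)=\sum_a\mathbb E_0\big[\phi_{e_a}(\theta)+\langle S_{(a)},v\rangle F_{e_a}(\theta_0)\big].$$

Fix one experiment $e^\circ$ of length $A^{i-1}$ with $R_{e^\circ}(\theta_0)\le3D$, and put $G_a=F_{e_a}-F_{e^\circ}$. Both $Z_{(a)}-1$ and $S_{(a)}$ have mean zero, and $F_{e^\circ}$ is not random. Hence
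$$\begin{aligned}
(F_e-\phi_e)(\theta)=\sum_a\mathbb E_0\Big[&(F_{e_a}-\phi_{e_a})(\theta)\\
&+\big(Z_{(a)}-1-\langle S_{(a)},v\rangle\big)G_a(\theta_0)\\
&+\big(Z_{(a)}-1\big)\big(G_a(\theta)-G_a(\theta_0)\big)\Big].
\end{aligned}$$
We have $R_{e^\circ}(\theta_0)\le3R_{e_a}(\theta_0)$. Together with (P3) at length $A^{i-1}$, this gives
$$|G_a(\theta_0)|\le2R_{e_a}(\theta_0),\qquad|G_a(\theta)-G_a(\theta_0)|\le4KA^{(i-1-j)/2}R_{e_a}(\theta_0).$$
By Lemmas 6 and 7, the $a$-th summand has absolute value at most
$$\big(\gamma_{i-1}+4\sigma_i^2+8K\sigma_iA^{(i-1-j)/2}\big)\,\mathbb E_0R_{e_a}(\theta_0).$$
By (8), we may therefore take
$$\gamma_i=2A\big(\gamma_{i-1}+12K\eta A^{i-j}\big).$$
Write $\gamma_i=\beta_i\eta A^{i-j+1}$. Then $\beta_0=1$ and $\beta_i=2\beta_{i-1}+24K$. So $\beta_i\le25K2^i\le25KA$, and the choice of $\eta$ gives (6).

For (7), the blocks have length $A^j$. Use the identity in (8) at $\theta$, and then (P2):
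$$R_e(\theta)\le\sum_a\mathbb E_0[Z_{(a)}R_{e_a}(\theta)]\le K\sum_a\mathbb E_0[Z_{(a)}R_{e_a}(\theta_0)].$$
Since $\|Z_{(a)}\|_q\le2$, Lemma 7 and (8) bound this by $8KA\,R_e(\theta_0)$. ∎

### C.4 Refinement

**Lemma 10.** A level-$j$ cell with $j<n$ can be partitioned into at most $(Ck^2)^kA^{k/2}$ cells of level $j+1$.

**Proof.** A singleton is a cell of every level, so suppose that the affine hull of $\mathcal C$ has dimension $d\ge1$. By (F2), there are coordinates on this hull in which the closed convex hull of $\mathcal C$ lies between the centered balls of radii $1/d$ and $1$. In these coordinates, every affine $f$ satisfies
$$|\nabla f|\le\tfrac k2\operatorname{osc}_{\mathcal C}f.\tag{9}$$
Put $U=A^{j+1}J-2D$ and $M=33K$. Call an affine function $\phi$ *admissible* if $0\le\phi-U\le MAD$ on $\mathcal C$.

*Step 1: experiments give admissible functions.* Fix $\theta_0\in\mathcal C$ and an experiment $e$ of length $A^{j+1}$. Choose $e^\circ$ of the same length with $R_{e^\circ}(\theta_0)\le3D$. With base point $\theta_0$, set
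$$\lambda=\frac D{R_e(\theta_0)}\in(0,1],\qquad\bar R=\lambda R_e+(1-\lambda)R_{e^\circ},\qquad\phi=\lambda\phi_e+(1-\lambda)\phi_{e^\circ}.$$
Then $(\phi-U)(\theta_0)=\bar R(\theta_0)\le4D$. By (6), $|\phi-U-\bar R|\le D$ on $\mathcal C$. By (3) and (7), $D\le\bar R\le32KAD$ on $\mathcal C$. So $\phi$ is admissible, and
$$\lambda R_e\le\phi-U+D\quad\text{on }\mathcal C.\tag{10}$$

*Step 2: the partition.* Let $\underline\phi$ be the pointwise infimum of all admissible functions. Step 1 applies at each point of $\mathcal C$, so
$$U\le\underline\phi\le U+4D\quad\text{on }\mathcal C.\tag{11}$$
Fix an admissible $\phi_0$. For any admissible $\phi$, (9) gives $|\nabla(\phi_0-\phi)|\le kMAD$. Hence
$$\Phi=\frac{\phi_0-\underline\phi}{kMAD}$$
is finite, convex and $1$-Lipschitz on $\mathbb R^d$. Apply Lemma 8 with $\delta=1/(k^2MA)$, and intersect the resulting sets with $\mathcal C$. There are at most $(Ck^2)^kA^{k/2}$ pieces. Let $\mathcal C'$ be a nonempty one.

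*Step 3: property (P2).* Take $\theta,\theta_0\in\mathcal C'$, and take $e,\lambda,\phi$ as in Step 1. Apply (5) with $\psi=(\phi_0-\phi)/(kMAD)$. Since $kMAD\,\delta\le D$ and $\underline\phi(\theta_0)\ge U(\theta_0)$,
$$(\phi-\underline\phi)(\theta)\le16(\phi-\underline\phi)(\theta_0)+15D\le79D.$$
By (10) and (11), $\lambda R_e(\theta)\le84D$. This says that $R_e(\theta)\le KR_e(\theta_0)$.

*Step 4: property (P1).* Apply (5) with $\psi$ a supporting affine function of $\Phi$ at $b$. It shows that $\mathcal C'$ has diameter at most $4\sqrt\delta$ in the new coordinates. By (9), every affine $f$ satisfies
$$\operatorname{osc}_{\mathcal C'}f\le2k\sqrt\delta\,\operatorname{osc}_{\mathcal C}f\le\frac{\operatorname{osc}_{\mathcal C}f}{4\sqrt A}.\tag{12}$$
Apply this to the unit linear functionals of the original coordinates. The Euclidean diameter shrinks by a factor of at least $\sqrt A$, which gives (P1).

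*Step 5: property (P3).* The case $i=j+1$ follows from (P2). Let $i\le j$, let $e,e'$ have length $A^i$, and let $\theta_0\in\mathcal C'$. Put
$$f=F_e-F_{e'},\qquad r=R_e(\theta_0)+R_{e'}(\theta_0),\qquad\gamma=\tfrac14A^{i-j-1}.$$
By (6), $f$ is within $\gamma r$ of an affine function on $\mathcal C$. By (12) and property (P3) of $\mathcal C$,
$$\operatorname{osc}_{\mathcal C'}f\le2\gamma r+\frac{\operatorname{osc}_{\mathcal C}f+2\gamma r}{4\sqrt A}\le\Big(3\gamma+\frac K4A^{(i-j-1)/2}\Big)r\le KA^{(i-j-1)/2}\,r.\qquad∎$$

### C.5 Proof of Theorem 5

Experiments of length $1$ have padded regret in $[D,3D]$. So every nonempty set satisfying (P1) with $j=0$ is a level-$0$ cell. The usual volume bound partitions $\Theta$ into at most
$$\big(10q^{3/2}\rho/\eta\big)^k\le C^{kn}\rho^k$$
such sets. Apply Lemma 10 a total of $n$ times. The result is a partition into at most
$$C^{kn}\rho^k\,(Ck^2)^{kn}A^{kn/2}\le(C_0k)^{2kn}\rho^kL^{k/2}$$
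cells of level $n$. Their property (P2) is the theorem. ∎

## Appendix D. Proof of Technical Lemmas in Appendix C

### D.1 Proof of Lemma 6

Let $\alpha=q\rho|v|$, so that $\alpha\sqrt{q\ell}\le\sigma/2$. Write $\Lambda_r$ and $s_r$ for the ratio and score at step $r$. Then
$$Z_t-1=\sum_{r\le t}Z_{r-1}(\Lambda_r-1)$$
is a martingale. Suppose that $\|Z_r\|_q\le2$ for all $r<t$. Conditioning on the past and using (F1), we get $\|Z_t-1\|_q\le2\alpha\sqrt{q\ell}\le\sigma$. In particular $\|Z_t\|_q\le2$, so the first claim follows by induction.

Next,
$$Z_t-1-\langle S_t,v\rangle=\sum_{r\le t}(Z_{r-1}-1)(\Lambda_r-1)+\sum_{r\le t}\big(\Lambda_r-1-\langle s_r,v\rangle\big).$$
By (F1), the first sum has norm at most $\sigma\alpha\sqrt{q\ell}\le\sigma^2/2$. By the triangle inequality, the second has norm at most $\ell\alpha^2\le\sigma^2/2$. ∎

### D.2 Proof of Lemma 7

Hölder's inequality gives
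$$\mathbb E[|W|R]\le\|W\|_q\,\|R\|_\infty^{1/q}\,(\mathbb ER)^{1-1/q}.$$
The claim follows from $\|R\|_\infty/\mathbb ER\le L+2\le2^q$. ∎

### D.3 Proof of Lemma 8

Put $\Psi(a)=\Phi(a)+|a|^2$. Its conjugate is finite everywhere. For $p\in\mathbb R^d$, define
$$r_p(a)=\Psi(a)+\Psi^*(p)-\langle p,a\rangle+\delta\ \ge\delta,\qquad\operatorname{dist}(a,b)=\sup_p\Big|\log\frac{r_p(a)}{r_p(b)}\Big|.$$
This distance is symmetric and satisfies the triangle inequality.

If $\chi\le\Psi$ is affine, then $\Psi-\chi+\delta$ equals some $r_p$ plus a nonnegative constant. Take $\chi$ to be $\psi$ plus the tangent of $|\cdot|^2$ at $b$. This shows that $\operatorname{dist}(a,b)\le\log16$ implies (5).

It therefore suffices to bound the number $N$ of points $a_1,\dots,a_N$ in the unit ball with pairwise distances above $\log4$. A maximal family of this kind yields the partition.

*A neighborhood of each point.* For $a$ in the unit ball, put
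$$G_a=\{p:r_p(a)\le2\delta\},\qquad M_a=\{v:\langle p-p',v\rangle\le\delta/2\ \text{ for all }p,p'\in G_a\}.$$
Let $p_0$ be a subgradient of $\Psi$ at $a$, and set $h(v)=\Psi(a+v)-\Psi(a)-\langle p_0,v\rangle$. Then $h(v)\ge|v|^2$, so $G_a$ contains the ball of radius $2\sqrt\delta$ about $p_0$.

Take a nonzero $v\in M_a$. The infima in (F3) for $v$ and $-v$ are attained, because $h$ grows quadratically. So there are $t_+,t_->0$ with
$$\frac{h(t_+v)+\delta}{t_+}+\frac{h(-t_-v)+\delta}{t_-}\le\frac\delta2 .$$
It follows that $t_\pm\ge2$. Convexity then gives $h(2v)+h(-2v)\le\delta$. In particular, $|v|\le1$ and $h(v)+h(-v)\le\delta$.

Each $r_p$ has the same second differences as $\Psi$, and $r_p\ge\delta$. Hence $r_p(a+v)\le2r_p(a)$ and $r_p(a-2v)\le2r_p(a)$. By convexity,
$$r_p(a)\le\tfrac23r_p(a+v)+\tfrac13r_p(a-2v)\le\tfrac23r_p(a+v)+\tfrac23r_p(a).$$
So $r_p(a)\le2r_p(a+v)$. We have shown that $\operatorname{dist}(a,a+v)\le\log2$ for all $v\in M_a$.

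*A volume comparison.* The sets $(a_i+M_{a_i})\times G_{a_i}$ are therefore pairwise disjoint. Let $\omega_d$ be the volume of the unit ball, and let $E$ be the ellipsoid given by (F2) for $G_a$. Since $G_a-G_a\subset2dE$, the set $M_a$ contains $\delta/(4d)$ times the polar of $E$. Each product set thus has volume at least $(\delta/4d)^d\omega_d^2$.

All the product sets lie in
$$\mathcal W=\{(b,p):|b|\le2,\ r_p(b)\le4\delta\}.$$
For $(b,p)\in\mathcal W$ and a unit vector $v$, the inequality $r_p(b+v)\ge\delta$ gives
$$\langle p,v\rangle\le\Psi(b+v)-\Psi(b)+3\delta\le9.$$
So $|p|\le9$. For fixed $p$, strong convexity gives $r_p(b)\ge\delta+|b-b_p|^2$, where $b_p$ minimizes $r_p$. So $b$ lies in a ball of radius $\sqrt{3\delta}$.

By Fubini's theorem, $\mathcal W$ has volume at most $9^d(3\delta)^{d/2}\omega_d^2$. Dividing the two volumes,
$$N\le(36\sqrt3\,d)^d\delta^{-d/2}\le(63d)^d\delta^{-d/2}.\qquad∎$$

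## Appendix E. Proof of Theorem 3

### E.1 The Hard Systems

Let $\Theta$ and the action set both be the unit ball of $\mathbb R^k$. For an integer $j\ge1$, put
$$m=\lfloor D/2\rfloor,\qquad L=2^jm,\qquad\varepsilon=\frac m{2L}\le\frac14.$$
Divide time into *epochs* of $L$ steps, and divide each epoch into *periods* of $m$ steps. At step $t$, the system generates
$$\xi_t=\tfrac\rho6(u_t-\theta)+w_t,\qquad w_t\sim\mathcal N(0,I_k),\qquad\zeta_t\sim\mathcal N(0,1),$$
with all noises independent.

The hidden state stores the last $2L$ values of $(\xi_t,\zeta_t)$. It also stores the position in the epoch, as a coordinate vector of $\mathbb R^L$ that is shifted cyclically. These dynamics are linear and time-invariant.

The sensor works as follows. Let $\lambda_t=1$ if the sum of $\xi$ over the previous epoch has norm at most $\sqrt{2kL}$, and let $\lambda_t=0$ otherwise. Put $p=\mathbb P(|w_1|^2\le2k)$, which is at least $1/2$ by Markov's inequality. Apply the normal distribution function to the first $\zeta$ of the current period. The sensor outputs $y_t=1$ if the result is at most
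$$\tfrac12+\varepsilon(p-\lambda_t),$$
and outputs $y_t=0$ otherwise. The cost is $y_t$. Thus one Bernoulli bit is drawn per period and held for $m$ steps. The initial state is fixed so that step $1$ begins an epoch with $\lambda=0$.

Assumption 2 holds by Proposition 1(a). We check Assumption 1 with $J=1/2$.

Start from any hidden state. The observations during an epoch do not depend on the noises $w_t$ generated in that epoch, so neither do its actions. By (F5), each complete epoch therefore sets $\lambda=1$ for the next epoch with probability at most $p$. Equality holds for the policy $u_t\equiv\theta$.

So after at most $2L$ steps, every policy has expected cost at least $1/2$ per step, with equality for $u_t\equiv\theta$. Before that time, the initially held bit changes the total by at most $m$. The other steps change its expectation by at most $2L\varepsilon=m$. Since $2m\le D$, Assumption 1 holds for every horizon.

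### E.2 Proof of Part (a)

Put $L_0=(DH/\rho^k)^{2/(k+4)}$, so that $DH/L_0=\Gamma$. Let $B=2^{15}k$, and choose $j$ so that
$$B\max\{L_0,D\}\le L\le2B\max\{L_0,D\}.$$
Since $L_0\le(DH)^{2/5}$, the hypothesis $H\ge Ck^3D$ gives $L\le H/2$ when $C$ is large enough.

Fix a policy and draw $\theta$ uniformly from the ball. Let $\mathbb P$ be the joint law of $\theta$, the noises $w$, the seed and the bits. Let $\mathbb Q$ be the corresponding law when the bits are independent Bernoulli$(\frac12+\varepsilon p)$ variables. Under both laws, define $\lambda_t$ by the same formula, and put $\bar\lambda=H^{-1}\sum_t\lambda_t$.

Under $\mathbb Q$, the parameter is independent of the actions and of $w$. Given these, the event $\lambda_t=1$ confines $\theta$ to a ball of radius
$$r=\sqrt{72k/(\rho^2L)}\le1/16.$$
Hence $\mathbb E_{\mathbb Q}\lambda_t\le r^k\le1/16$ for every $t$.

Given $\theta$, $w$ and the seed, the value of $\lambda$ in a period is determined by the earlier bits. The conditional laws of the next bit under $\mathbb P$ and $\mathbb Q$ agree when $\lambda=0$. When $\lambda=1$, their means lie in $[1/4,3/4]$ and differ by $\varepsilon$, so their divergence is at most $6\varepsilon^2$. The chain rule gives
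$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{2H}m\cdot6\varepsilon^2r^k=\frac{3Hm\,r^k}{L^2}\le\frac32(72k)^{k/2}\Big(\frac{L_0}L\Big)^{\frac{k+4}2}\le\frac1{128}.$$
By Pinsker's inequality, $\mathbb E_{\mathbb P}\bar\lambda\le1/16+1/16=1/8$.

The expected total cost of any policy is $H/2+\varepsilon H(p-\mathbb E\bar\lambda)$. The policy $u_t\equiv\theta$ has $\mathbb E\bar\lambda=p(H-L)/H\ge1/4$. So the gap, averaged over $\theta$, is at least
$$\frac{\varepsilon H}8=\frac{mH}{16L}\ge\frac{DH}{128B\max\{L_0,D\}}=\frac{\min\{H,\Gamma\}}{128B}.$$
Some $\theta^\star$ has at least the average gap. ∎

### E.3 Proof of Part (b)

Take the disjoint union of the systems above over all $j\ge1$. The index $j$ is part of the hidden state and never changes. The initial law, which does not depend on $\theta$, selects $j$ with probability $1/(j(j+1))$.

Every component has $J=1/2$ and the same optimal policy $u_t\equiv\theta$. So both assumptions hold for the union, for all $H$.

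From the chosen initial states, no policy has smaller expected cost than $u_t\equiv\theta$ in any component. For a given $H$, the component chosen in part (a) has $j\le\log_2H$. It is therefore selected with probability at least $1/(2\log_2^2H)$. Applying the averaged bound from part (a) to that component proves the claim. ∎
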